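# On the number of constraint values needed to find first-order critical points in constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case number of derivative evaluations needed to find an $\epsilon$-approximate scaled first-order critical point of a smooth constrained problem is determined, up to constant factors, when the constraint values may be computed only $K$ times. Derivatives are assumed exact and Lipschitz continuous, the objective is bounded below near the feasible set, and a nearly feasible starting point is given with its constraint value. The dimensions are unrestricted and no constraint qualification is required. For deterministic first-order methods the answer is $\Theta(\epsilon^{-2}+\epsilon^{-3}/(K+1))$, so that order $1/\epsilon$ constraint values are necessary and sufficient to retain the $O(\epsilon^{-2})$ bound of the unconstrained case. A randomized method retains that bound, with success probability 0.99, without computing any further value of the constraints or of the objective. Matching upper and lower bounds are obtained for deterministic and randomized methods of every order.

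**Keywords:** evaluation complexity, constrained nonlinear optimization, lower bounds, randomized algorithms.

## 1 Introduction

Steepest descent with a fixed stepsize finds an $\epsilon$-approximate critical point of a smooth nonconvex function in $O(\epsilon^{-2})$ gradient evaluations (Nesterov, 2004). It uses neither function values nor random numbers, and neither can improve this order (Carmon, Duchi, Hinder and Sidford, 2020). Cartis, Gould and Toint (2014, 2017) obtained the same order for the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{such that} & c(x)=0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has gradient $g$ and $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. We use their scaled criticality test in its Fritz John form, and call $x$ *$\epsilon$-critical* if

$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|y_0\,g(x)-J(x)^Ty\|\le\epsilon\quad\text{for some } y_0\ge0,\ y\in\mathbb R^m \text{ with } y_0+\|y\|=1.\tag{1.2}$$

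Here $\epsilon\in(0,1)$ and all norms are Euclidean or induced by Euclidean norms.

Their algorithm follows the feasible set with short steps, using $f$, $g$, $c$ and $J$ at each one. Values of $f$ are now known to be dispensable under suitable assumptions (Bellavia, Gratton, Morini and Toint, 2026). It seems not to have been asked whether the same is true of the values of $c$. Given a feasible point, the Jacobian determines $c$ by integration, so the values serve only to correct drift. How many such corrections are needed? The question is also of interest because values can be harder to obtain than derivatives, as happens for free energies and log-partition functions.

We answer it for methods of any order $p\ge1$. A *derivative evaluation* returns the exact derivatives of orders $1,\dots,p$ of $f$ and $c$ at one point, and a *constraint evaluation* returns the value of $c$. We assume that the $p$-th derivatives are Lipschitz continuous, that $f$ is bounded below where $\|c\|\le\epsilon$, and that a nearly feasible $x_0$ is given together with $c(x_0)$. Suppose that at most $K\ge0$ further constraint evaluations are allowed, and define

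$$h_{\rm D}\stackrel{\rm def}{=}\min\Big[\epsilon^{1/p},\big((K+1)\epsilon^2\big)^{1/p}\Big],\qquad h_{\rm R}\stackrel{\rm def}{=}\min\Big[\epsilon^{1/p},\big((K+1)\epsilon^3\big)^{1/(2p+1)}\Big].\tag{1.3}$$

We prove that, for small $\epsilon$ and unrestricted $n$ and $m$, the worst-case number of derivative evaluations is

$$\Theta\Big(\frac1{\epsilon h_{\rm D}}\Big)\ \text{ for deterministic methods},\qquad\Theta\Big(\frac1{\epsilon h_{\rm R}}\Big)\ \text{ for randomized methods},\tag{1.4}$$

the latter being required to succeed with constant probability. The table gives the resulting orders at both ends of the trade-off. Recall that $\epsilon^{-(p+1)/p}$ is the optimal order without constraints.

| Method | Derivative evaluations if $K=0$ | $K$ needed to reach $O(\epsilon^{-(p+1)/p})$ |
|---|---|---|
| $p=1$, deterministic | $\epsilon^{-3}$ | $\epsilon^{-1}$ |
| $p=1$, randomized | $\epsilon^{-2}$ | $0$ |
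| $p\ge2$, deterministic | $\epsilon^{-(p+2)/p}$ | $\epsilon^{-1}$ |
| $p\ge2$, randomized | $\epsilon^{-(2p+4)/(2p+1)}$ | $\epsilon^{-(p-1)/p}$ |

For comparison, the high-order method of Cartis, Gould and Toint (2019) computes values at every iteration, and its bound for equal primal and dual tolerances is $O(\epsilon^{-(p+2)/p})$. From a nearly feasible start, we reach this order with $K=0$.

Function values and randomization are known to affect complexity in dimension one (Chewi, Bubeck and Salim, 2023) and for nonsmooth objectives (Jordan, Kornowski, Lin, Shamir and Zampetakis, 2023). Hamaguchi, Marumo and Takeda (2026) count objective evaluations and projections separately for convex feasible sets. None of these works separates constraint values from constraint derivatives.

Several of our tools are borrowed. The gain from randomized quadrature is due to Bakhvalov (1959), and our lower bound for $K=0$ is essentially his argument. Heinrich and Milla (2008) establish this gain for differential equations, and Zhang, Lin, Jegelka, Sra and Jadbabaie (2020) use a derivative at a random point of a step in optimization. Our lower bound for general $K$ uses the randomly rotated chains of Carmon et al. (2020). Its new ingredient is that each link of the chain stays invisible until the algorithm has learned a value of $c$.

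Section 2 presents the algorithm and Section 3 proves the upper bounds in (1.4). The lower bounds are the subject of Section 4. Inequality constraints are treated in Section 5, and Section 6 lists some open questions.

## 2 The SSDR Algorithm for the equality constrained problem

The algorithm carries an estimate $v$ of $c(x)$, which it updates from derivatives and occasionally resets. We therefore call it the Short-Step Dead-Reckoning (SSDR) Algorithm. Let

$$T_f(x,s)\stackrel{\rm def}{=}\sum_{i=1}^p\frac1{i!}\nabla^if(x)[s]^i\quad\text{and}\quad T_c(x,s)\stackrel{\rm def}{=}\sum_{i=1}^p\frac1{i!}\nabla^ic(x)[s]^i$$

be the Taylor polynomials without their constant terms. Given $x$ and $v$, define

$$\theta\stackrel{\rm def}{=}\max\big[\tfrac12\epsilon,\|v\|\big],\qquad\phi(s)\stackrel{\rm def}{=}\max\big[T_f(x,s),\ \|v+T_c(x,s)\|-\theta\big].\tag{2.1}$$

This model is of the type used in the method of centres (Huard, 1967). It plays the role of the target merit function of Cartis et al. (2014), but its target is relative to $f(x)$, which is therefore not needed. The step solves

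$$\begin{array}{ll}\text{minimize} & \phi(s)+\tfrac12\epsilon\|s\|\\ \text{such that} & \|s\|\le\Delta.\end{array}\tag{2.2}$$

This problem is convex if $p=1$. For $p\ge2$, the analysis only requires a first-order critical point of (2.2) with nonpositive value.

The estimate is then advanced by $T_c(x,s)+d$. In the *deterministic variant*, $d=0$. In the *randomized variant*,

$$d=\big[J(x+\tau s)-\nabla_sT_c(x,\tau s)\big]s,\tag{2.3}$$

where $\tau$ is drawn uniformly from $[0,1]$, independently of the past.

---

**Algorithm 2.1: The SSDR algorithm**

The data are $x_0$, $c(x_0)$, $\epsilon$, $K$, a radius $\Delta$ and an integer $P$. Set $x=x_0$ and $v=c(x_0)$. Perform at most $K+1$ *legs*, each consisting of the following.

1. Save the pair $(x,v)$.
2. Repeat at most $P$ times:
   - (a) Compute $s$ from (2.2). Call the step *final* if $\phi(s)>-\frac12\epsilon\Delta$.
   - (b) Compute $d$. Replace $v$ by $v+T_c(x,s)+d$, and then $x$ by $x+s$.
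   - (c) If the step is final, go to 3.
3. If this is leg $K+1$, return $x$. Otherwise evaluate $c(x)$.
   - (a) If $\|c(x)-v\|>\epsilon/8$, restore the saved pair.
   - (b) If not, return $x$ when the last step was final, and set $v=c(x)$ when it was not.

---

The algorithm uses no value of $f$, at most $K$ constraint evaluations, and at most two derivative evaluations per step.

## 3 Complexity of the SSDR Algorithm

Our assumptions are the following, where $L\ge1$ and $D\ge1$ are known constants.

**A.1:** The functions $f$ and $c$ are $p$ times continuously differentiable on $\mathbb R^n$, and their $p$-th derivatives are Lipschitz continuous with constant $L$.

**A.2:** We have $f(x)\ge f(x_0)-D$ for all $x$ in $\mathcal C_\epsilon\stackrel{\rm def}{=}\{x\mid\|c(x)\|\le\epsilon\}$.

**A.3:** The value $c(x_0)$ is given, and $\|c(x_0)\|\le\epsilon/2$.

By Taylor's theorem, A.1 implies that

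$$\|c(x+s)-c(x)-T_c(x,s)\|\le L\|s\|^{p+1},\qquad\|J(x+s)-\nabla_sT_c(x,s)\|\le L\|s\|^p,\tag{3.1}$$

and likewise for $f$ and $g$.

From now on, $h$ stands for $h_{\rm D}$ in the deterministic case and for $h_{\rm R}$ in the randomized one. In this section we may assume that $K\le1/\epsilon$, since replacing a larger $K$ by $\lfloor1/\epsilon\rfloor$ does not change $h$. We choose

$$\Delta=\frac h{80LD},\qquad P=\Big\lfloor\frac{8D}{(K+1)\epsilon\Delta}\Big\rfloor+1,\tag{3.2}$$

and write $\omega\stackrel{\rm def}{=}L\Delta^{p+1}$. Since $h^p\le\epsilon$ and $K+1\le2/\epsilon$, we have

$$L\Delta^p\le\frac\epsilon{80},\qquad\omega\le\frac{\epsilon\Delta}{80},\qquad\frac{8D}{\epsilon\Delta}<(K+1)P\le\frac{10D}{\epsilon\Delta}.\tag{3.3}$$

Also, $\|d\|\le\omega$ by (3.1). We first examine a single step.

**Lemma 3.1** *Suppose that A.1 holds, and consider a step from $(x,v)$ to $(x^+,v^+)$. If it is not final, then*

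$$f(x^+)\le f(x)-\tfrac14\epsilon\Delta\quad\text{and}\quad\|v^+\|\le\theta-\tfrac14\epsilon\Delta.\tag{3.4}$$

*If it is final, then $\|v^+\|\le\theta+\omega$ and $x^+$ satisfies the second condition in (1.2).*

**Proof.** If the step is not final, both terms defining $\phi(s)$ are at most $-\frac12\epsilon\Delta$. Then (3.4) follows from (3.1), $\|d\|\le\omega$ and (3.3).

Suppose that the step is final. Since $\phi(0)=0$, we have

$$\tfrac12\epsilon\|s\|\le-\phi(s)<\tfrac12\epsilon\Delta.$$

Thus $\|s\|<\Delta$ and $\phi(s)\le0$, and the latter gives the bound on $\|v^+\|$. If the second term of $\phi$ is active at $s$, then $\|v+T_c(x,s)\|=\theta+\phi(s)>0$, so this term is smooth near $s$. The optimality conditions for (2.2) therefore give $y_0\in[0,1]$ such that

$$\|y_0\nabla_sT_f(x,s)-\nabla_sT_c(x,s)^Ty\|\le\tfrac12\epsilon,\qquad y=-(1-y_0)\frac{v+T_c(x,s)}{\|v+T_c(x,s)\|},\tag{3.5}$$

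with $y_0=1$ and $y=0$ if the second term is inactive. In both cases $y_0+\|y\|=1$, and (3.1) yields

$$\|y_0g(x^+)-J(x^+)^Ty\|\le\tfrac12\epsilon+L\Delta^p\le\epsilon.\qquad\square$$

We call a leg *final* if its last step is final. We call it *accurate* if $\|c(x)-v\|\le\epsilon/8$ at the end of its Step 2, whether or not this is tested.

**Lemma 3.2** *Suppose that A.1–A.3 hold. Then an accurate final leg ends at an $\epsilon$-critical point. Moreover, fewer than $(K+1)/2$ legs are accurate but not final.*

**Proof.** We claim that every leg starts with

$$v=c(x)\quad\text{and}\quad\|v\|\le\tfrac12\epsilon+\min\big[\tfrac18\epsilon,\tfrac14P\epsilon\Delta\big].\tag{3.6}$$

This holds for the first leg by A.3, and is preserved when a saved pair is restored. Consider an accurate leg which starts with (3.6) and is not final. Applying (3.4) $P$ times shows that it ends with $\|v\|\le\epsilon/2$. Each step changes $c(x)-v$ by at most $2\omega\le\epsilon\Delta/4$, so the leg also ends with $\|c(x)-v\|\le\min[\epsilon/8,P\epsilon\Delta/4]$. Hence it ends in $\mathcal C_\epsilon$, and (3.6) holds after the reset. This proves the claim.

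By (3.6) and (3.4), $\theta\le5\epsilon/8$ at every step. An accurate final leg thus ends with $\|c(x)\|\le5\epsilon/8+\omega+\epsilon/8\le\epsilon$, and Lemma 3.1 gives (1.2).

Finally, each accurate leg which is not final starts where the previous such leg ended (or at $x_0$), decreases $f$ by at least $P\epsilon\Delta/4$, and ends in $\mathcal C_\epsilon$. By A.2 and (3.3), there are at most $4D/(P\epsilon\Delta)<(K+1)/2$ of them. □

The next lemma is the only place where the analyses of the two variants differ.

**Lemma 3.3** *Suppose that A.1–A.3 hold. In the deterministic variant, every leg is accurate. In the randomized variant, each leg is inaccurate with probability at most $1/800$, conditionally on the preceding legs.*

**Proof.** A leg starts with $v=c(x)$. At its end, $c(x)-v$ is therefore the sum over its steps of the errors

$$e=c(x+s)-c(x)-T_c(x,s)-d.$$

If $d=0$, then $\|e\|\le\omega$. By (3.2), (3.3) and (1.3), the sum has norm at most

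$$P\omega\le\frac{10DL\Delta^p}{(K+1)\epsilon}\le\frac{h_{\rm D}^p}{8(K+1)\epsilon}\le\frac\epsilon8.$$

In the randomized variant, $x$ and $s$ are determined before $\tau$ is drawn, and the integral of (2.3) over $\tau\in[0,1]$ is $c(x+s)-c(x)-T_c(x,s)$. Thus $e$ has conditional mean zero and conditional second moment at most $\omega^2$. Setting $e=0$ once the leg has ended, we obtain $P$ martingale differences, whose sum has second moment at most

$$P\omega^2\le\frac{10DL^2\Delta^{2p+1}}{(K+1)\epsilon}\le\frac{10\,h_{\rm R}^{2p+1}}{80^3(K+1)\epsilon}\le\frac1{800}\Big(\frac\epsilon8\Big)^2.$$

Chebyshev's inequality concludes the proof. □

**Theorem 3.4** *Suppose that A.1–A.3 hold. The SSDR algorithm with parameters (3.2) uses at most $K$ constraint evaluations and at most*

$$\frac{1600\,LD^2}{\epsilon h}$$

*derivative evaluations. The deterministic variant ($h=h_{\rm D}$) returns an $\epsilon$-critical point. The randomized variant ($h=h_{\rm R}$) does so with probability at least $0.99$.*

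**Proof.** There are at most $2(K+1)P$ derivative evaluations, and (3.2) and (3.3) give the stated bound. By Lemma 3.2, the algorithm can fail only if it performs $K+1$ legs, none of which is both accurate and final. In that case more than $(K+1)/2$ legs are inaccurate, again by Lemma 3.2. By Lemma 3.3, this is impossible in the deterministic variant. In the randomized one, the expected number of inaccurate legs is at most $(K+1)/800$, so failure has probability at most $1/400$ by Markov's inequality. □

## 4 Lower bounds for arbitrary algorithms

We now consider any algorithm which makes at most $K$ constraint evaluations and at most $N$ derivative evaluations, at arbitrary points. We also let each derivative evaluation return the value of $f$. An algorithm *solves* a problem if it returns an $\epsilon$-critical point, with probability at least $1/2$ if it is randomized. In this section, $\kappa$ denotes various positive constants depending only on $p$, and "small $\epsilon$" means below a threshold depending only on $p$.

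Until the proof of Theorem 4.4, we assume that the minimum defining $h$ in (1.3) is attained by its second argument. This is always so if $K=0$. Set

$$\delta=\epsilon^{1/p},\qquad\ell=\frac1{(K+1)\epsilon}.$$

Then $h\le\delta$, which implies $\ell\ge1$. Choose an even integer $B$ with $\ell/h\le B\le3\ell/h$. It follows from (1.3) that

$$\frac\epsilon B\le h^{p+1}\ \text{ if } h=h_{\rm D},\qquad\frac\epsilon{\sqrt B}\le h^{p+1}\ \text{ if } h=h_{\rm R}.\tag{4.1}$$

Fix a $C^\infty$ function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix also a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and let $\Psi(t)=\int_0^t\psi$.

Given scalars or vectors $b_1,\dots,b_B$ with $\|b_i\|\le16h^{p+1}$, the *staircase* with these increments is

$$a(t)=\sum_{i=1}^Bb_i\,S\Big(\frac B\ell\big(|t|-\ell\big)-i+1\Big).$$

Its *height* is $A=\sum_ib_i$. Split $[\ell,2\ell]$ into $B$ open intervals of equal length. The derivatives of $a$ of positive order at $t$ depend only on $b_i$ if $|t|$ lies in the $i$-th interval, and vanish if $|t|$ lies in none. Since $B/\ell\le3/h$ and $h^p\le\epsilon$,

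$$a(t)=0\ \text{ for } |t|\le\ell,\qquad a(t)=A\ \text{ for } |t|\ge2\ell,\qquad\|a'\|\le\kappa\epsilon,\qquad\|a^{(p+1)}\|\le\kappa.\tag{4.2}$$

When $K=0$, a single staircase suffices.

**Theorem 4.1** *There is a constant $L_p$ such that the following holds for small $\epsilon$. Suppose that an algorithm with $K=0$ solves all problems with $n=2$ and $m=1$ satisfying A.1–A.3 with $L=L_p$ and $D=16$. Then $N\ge1/(2\epsilon h)$.*

**Proof.** Let $x=(t,z)$, $x_0=0$ and

$$f(x)=-8\epsilon\ell\,\Psi\big(t/(2\ell)\big),\qquad c(x)=z-a(t),$$

where $a$ is a scalar staircase. Then A.1–A.3 hold. At an $\epsilon$-critical point, the $z$-component of (1.2) gives $|y|\le\epsilon$. If $|t|\le2\ell$, the $t$-component has modulus at least $4\epsilon(1-\epsilon)-\kappa\epsilon^2>\epsilon$. Hence $|t|>2\ell$, and so $|z-A|\le\epsilon$.

Suppose that $N\le B/2$, so that at least $B/2$ intervals are not visited. Against a deterministic algorithm, answer that all derivatives of $a$ vanish. By (4.1), we may then put the increment $16\epsilon/B$ on $B/2$ unvisited intervals and zero elsewhere, or take the negatives of these increments. The two heights are $\pm8\epsilon$, and the output is wrong for one of them.

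Against a randomized algorithm, take $b_i=\pm8\epsilon/\sqrt B$ with independent fair signs. Condition on the run and on all signs except those of $B/2$ unvisited intervals. Then $A$ is a constant plus a sum of $B/2$ independent terms, with total variance $32\epsilon^2$. By the central limit theorem, $|z-A|\le\epsilon$ has probability at most $2/\sqrt{64\pi}+o(1)<1/2$ as $\epsilon\to0$. The algorithm therefore does not solve all these problems.

In both cases, $N>B/2\ge1/(2\epsilon h)$. □

A single constraint evaluation solves this example. For general $K$ we chain $R=2(K+1)\le2/\epsilon$ staircases, in such a way that the height of each is needed to find the next.

Let $x=(\xi,z_1,\dots,z_R)$ with $\xi\in\mathbb R^q$ and $z_j\in\mathbb R^B$, and let $x_0=0$. Take orthonormal vectors $u_1,\dots,u_R\in\mathbb R^q$, and staircases $a_1,\dots,a_R$ with values in $\mathbb R^B$ whose heights satisfy $\|A_j\|=8\epsilon$. With $\sigma=\epsilon/\delta$ and a radius $r\ge2\ell/\epsilon$, put

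$$t_j=\psi\big(\|\xi\|/r\big)\langle u_j,\xi\rangle,\qquad\gamma_0=1,\qquad\gamma_j=\psi\big(\|\sigma z_j-A_j\|/\epsilon\big)\quad(j=1,\dots,R).$$

The constraints and the objective are

$$c_j(x)=\sigma z_j-a_j(t_j)\quad(j=1,\dots,R),\qquad f(x)=\sqrt{r^2+\|\xi\|^2}-4\epsilon\sum_{j=1}^RF_j,\tag{4.3}$$

where the $j$-th *link* is

$$F_j=2\ell\,\Psi\big(t_j/(2\ell)\big)-(1-\gamma_{j-1})\,\delta\,\Psi(t_j/\delta).$$

Note that $F_j=0$ if $\gamma_{j-1}=0$ and $|t_j|\le\delta$, and that

$$\frac{\partial F_j}{\partial t_j}=\psi\big(t_j/(2\ell)\big)-(1-\gamma_{j-1})\,\psi(t_j/\delta)\in[-1,1].\tag{4.4}$$

**Lemma 4.2** *There is a radius $r$, independent of $q$, the $u_j$ and the $a_j$, for which problem (4.3) satisfies A.1–A.3 with $D=48$ and with $L$ depending only on $p$.*

**Proof.** We have $c(0)=0$ and $f(0)=r$. Since $|\Psi|\le2$, we also have $|F_j|\le6\ell$, so that $f\ge r-24\epsilon\ell R=r-48$ everywhere. This gives A.2 and A.3.

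For A.1, first regard the $t_j$ as independent variables. As $\gamma_j=\psi(\|z_j-A_j/\sigma\|/\delta)$, the derivative of order $p+1$ of $\epsilon F_j$ is bounded by $\kappa\epsilon(\ell^{-p}+\delta^{-p})\le\kappa$. That of $a_j$ is bounded by (4.2). Distinct links depend on disjoint groups of variables $(t_j,z_{j-1})$, and distinct staircases on distinct $t_j$. Since $p+1\ge2$, the Cauchy–Schwarz inequality gives the same bounds for $\epsilon\sum_jF_j$ and for $c$. Their lower-order derivatives are bounded independently of $r$, $q$, the $u_j$ and the $a_j$.

Next, the $i$-th derivatives of $\xi\mapsto(t_1,\dots,t_R)$ and of $\sqrt{r^2+\|\xi\|^2}$ are bounded by $\kappa r^{1-i}$ for $1\le i\le p+1$. By the chain rule, the derivatives of order $p+1$ of $f$ and $c$ are bounded by $\kappa+O(1/r)$, and it suffices to take $r$ large. □

We fix such an $r$, and show that critical points occur only at the end of the chain.

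**Lemma 4.3** *For small $\epsilon$, every $\epsilon$-critical point of (4.3) satisfies $|t_j|>2\ell$ for all $j$.*

**Proof.** Suppose that $x$ satisfies (1.2) and that $|t_j|\le2\ell$ for some $j$. Let $V$ be the set of indices with $|t_j|\le2\ell$ and $\partial F_j/\partial t_j=1$, and let $\nu=|V|$.

If $|t_j|>2\ell$, then $\|\sigma z_j-A_j\|=\|c_j(x)\|\le\epsilon$, so that $\gamma_j=1$ and $\nabla\gamma_j=0$. By (4.4), the smallest index with $|t_j|\le2\ell$ therefore belongs to $V$, and $\nu\ge1$.

If $\nabla\gamma_j\neq0$, then $|t_j|\le2\ell$ by the above, and $\|a_j(t_j)-A_j\|\le3\epsilon<\|A_j\|$. Thus $a_j(t_j)\ne0$ and $|t_j|>\ell\ge2\delta$, so that $j\in V$ by (4.4). Hence at most $\nu$ blocks of $\nabla_zf$ are nonzero, and $\|\nabla_zf\|\le\kappa\epsilon\sqrt\nu$.

Put $\mu=y_0\sqrt\nu\ge y_0$. The $z$-part of $J^Ty$ is $\sigma y$, so (1.2) gives

$$\|y\|\le\delta(1+\kappa\mu).$$

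Since $y_0+\|y\|=1$, this implies that $\mu\ge2/3$ for small $\epsilon$. By (4.2), the $\xi$-part of $J^Ty$ then has norm at most $\kappa\epsilon\|y\|\le\epsilon\mu$ for small $\epsilon$.

We also have $\|\nabla_\xi f\|\ge3\epsilon\sqrt\nu$. Indeed, if $\|\xi\|\le r$, then for every $j\in V$

$$\langle u_j,\nabla_\xi f\rangle=\frac{t_j}{\sqrt{r^2+\|\xi\|^2}}-4\epsilon\le-3\epsilon.$$

If $\|\xi\|>r$, then $\|\nabla_\xi f\|\ge1/\sqrt2-\kappa\epsilon\sqrt R\ge3\epsilon\sqrt R$ for small $\epsilon$, because $\epsilon\sqrt R\le\sqrt{2\epsilon}$.

The $\xi$-part of $y_0g-J^Ty$ thus has norm at least $3\epsilon\mu-\epsilon\mu\ge4\epsilon/3$, contradicting (1.2). □

**Theorem 4.4** *There are positive constants $L_p$ and $\kappa_p$, depending only on $p$, such that the following holds for small $\epsilon$ and every $K\ge0$. Suppose that an algorithm solves all problems, of all dimensions, satisfying A.1–A.3 with $L=L_p$ and $D=48$. Then*

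$$N\ge\frac{\kappa_p}{\epsilon h},$$

*where $h=h_{\rm D}$ if the algorithm is deterministic and $h=h_{\rm R}$ if it is randomized.*

**Proof.** Suppose first that $h=\epsilon^{1/p}$. Theorem 2 of Carmon et al. (2020) concerns unconstrained functions with $L$-Lipschitz $p$-th derivative and initial gap at most $D$. It states that every randomized algorithm, even one given all derivatives, needs at least $\kappa DL^{1/p}\epsilon^{-(p+1)/p}$ queries on some such function to reach a gradient of norm at most $\epsilon$ with probability $1/2$. Append to such a function a variable $z$ and the constraint $z=0$. Constraint evaluations then give no information, and (1.2) implies $\|g\|\le2\epsilon$ for $\epsilon\le1/2$. The result follows.

Otherwise we use problem (4.3). We assume that $N<(K+1)B/2$ and derive a contradiction. This suffices because $(K+1)B\ge1/(\epsilon h)$.

*The random data.* Draw the orthonormal vectors $u_1,\dots,u_R$ uniformly at random. Independently, let all components of all the $A_j$ be $\pm8\epsilon/\sqrt B$, with independent fair signs.

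*A simulated run.* We run the algorithm in stages $j=1,2,\dots$, enforcing its budgets. In stage $j$ we answer as if $F_i$ and $a_i$ were identically zero for all $i>j$. The stage ends with its first constraint evaluation or its $(B/2)$-th derivative evaluation, whichever comes first. A derivative evaluation in stage $j$ involves $A_j$ only through the derivatives of $a_j$ of positive order. The staircases are specified as follows.

- For a randomized algorithm, the $i$-th increment of $a_j$ is the projection of $A_j$ on the $i$-th coordinate axis. A derivative evaluation in stage $j$ then uses at most one sign of $A_j$.
- For a deterministic algorithm, we answer in stage $j$ that all derivatives of $a_j$ vanish, which uses no sign of $A_j$. When the stage ends, and before any value of $c$ is returned, we put the increment $2A_j/B$ on $B/2$ intervals not visited during the stage, and zero elsewhere. Staircases still unspecified when the run stops are completed in the same way.

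In both cases the increments are admissible by (4.1). At most $K$ stages end with a constraint evaluation, and at most $K$ contain $B/2$ derivative evaluations. The output is therefore produced in a stage $j\le2K+1<R$.

*Consistency.* Let $\mathcal E$ be the event that, for every stage $j$,

(i) $|t_i|<\delta$ for all $i>j$, at every point evaluated or returned in stage $j$;

(ii) $\|\sigma z_i-A_i\|>2\epsilon$ for all $i\ge j$, at every derivative evaluation in stage $j$.

On $\mathcal E$, the staircases omitted from an answer vanish near the point concerned. So do the omitted links at every derivative evaluation. The simulated run is then the true run on problem (4.3). Its output has $|t_R|<\delta$, and is not $\epsilon$-critical by Lemma 4.3.

*The probability of $\mathcal E$.* Consider a point produced in stage $j$. Condition on the algorithm's random choices, on $u_1,\dots,u_j$, on $A_1,\dots,A_{j-1}$ and on the signs of $A_j$ used so far. These data determine the point.

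For $i>j$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension $q-j$. Since $\psi(\|\xi\|/r)\|\xi\|\le2r$, Chebyshev's inequality bounds the probability that $|t_i|\ge\delta$ by $4r^2/(\delta^2(q-R))$. For $q$ large enough, a union bound shows that (i) fails with probability at most $1/8$.

For $i\ge j$, select $B/2$ signs of $A_i$ which have not been used. Let $Z$ count those components among them in which $z_i$ and $A_i$ have a nonpositive product. Then

$$\|\sigma z_i-A_i\|\ge8\epsilon\sqrt{Z/B},$$

so the inequality in (ii) holds if $Z>B/16$. Since $Z$ stochastically dominates a binomial variable with parameters $B/2$ and $1/2$, Hoeffding's inequality bounds the probability that $Z\le B/16$ by $e^{-9B/64}$. Hence (ii) fails with probability at most

$$NR\,e^{-9B/64}\le\epsilon^{-2}Be^{-9B/64}.$$

This is at most $1/8$ for small $\epsilon$, because $B\ge\epsilon^{-1/p}$.

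*Conclusion.* The event $\mathcal E$ has probability at least $3/4$. For a deterministic algorithm, any outcome in $\mathcal E$ gives a problem on which it fails. For a randomized one, the problem is independent of the algorithm's random choices, so on some problem it succeeds with probability at most $1/4$. By Lemma 4.2, both conclusions contradict the hypothesis. □

Theorems 3.4 and 4.4 together establish (1.4).

For $p=1$, these results owe nothing to degeneracy or to the scaling in (1.2). In all our examples, the singular values of $J$ are then at least one everywhere and the least-squares multipliers are bounded. Conversely, suppose that on $\mathcal C_\epsilon$ the Jacobian has full row rank, with singular values at least $\sigma_0\ge2\epsilon$, and that these multipliers have norm at most $Y$. Then (1.2) gives $1-y_0\le\epsilon/\sigma_0+y_0Y$, so that $y_0\ge1/(2+2Y)$. For such problems with a feasible start, the first-order bounds therefore also hold, up to constants, for the unscaled test $\|c\|\le\epsilon$, $\|g-J^Ty\|\le\epsilon$.

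## 5 Extension to inequality constraints

Suppose now that the constraints are $c_E(x)=0$ and $c_I(x)\ge0$. Write $c=(c_E,c_I)$ and

$$\pi(v)\stackrel{\rm def}{=}\big(v_E,\ \min[0,v_I]\big).$$

Measure infeasibility by $\|\pi(\cdot)\|$ instead of $\|\cdot\|$ in (1.2), (2.1), A.2 and A.3, and leave the test in Step 3(a) unchanged.

Section 3 uses only two properties of the infeasibility measure: it is Lipschitz continuous with constant one, and it is continuously differentiable with a gradient of unit norm wherever it is positive. Both hold for $\|\pi(\cdot)\|$, so Theorem 3.4 remains valid.

The multiplier in (3.5) becomes a nonnegative multiple of $-\pi(v+T_c(x,s))$. Hence $y_I\ge0$, and an inequality has a nonzero multiplier only if the corresponding component of $v+T_c(x,s)$ is negative. At the end of an accurate leg, its true value is then at most $\epsilon/8+\omega\le\epsilon$, which is approximate complementarity. The lower bounds apply unchanged, since (1.1) is a special case.

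## 6 Conclusions

Under A.1–A.3, we have determined the trade-off between constraint values and derivative evaluations for methods of every order. For first-order methods, the $O(\epsilon^{-2})$ bound survives the introduction of constraints if the method has either order $1/\epsilon$ constraint values or a source of random numbers. With no values and no random numbers, the complexity is $\Theta(\epsilon^{-3})$, already for one regular constraint in two variables. For $p\ge2$, randomization reduces the number of values needed but does not eliminate them.

We have not optimized the dependence on $L$ and $D$, and the SSDR algorithm needs bounds on both. We have also not treated the search for a nearly feasible starting point, or inexact derivatives. Finally, our lower bound for $K\ge1$ uses a number of constraints which grows with $1/\epsilon$. We do not know whether fewer values suffice when $m$ is fixed.
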